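# Heterogeneous Domain Adaptation With Linear Transformations and a Generic Source: Only Private Features Cost Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many target labels semi-supervised heterogeneous domain adaptation (SsHeDA) needs when the feature transformations are linear. A source in $\mathbb R^{d_s}$ and a target in $\mathbb R^{d_t}$ share an unknown $d$-dimensional representation, which determines the label. The other $k=d_t-d$ target features are private and arbitrary. We assume that $d$ exceeds a universal constant, that $d_s\le d^2$, and that the source has a generic fifth moment tensor and satisfies moment and boundary conditions. For linear classifiers, small error $\epsilon$ and failure probability $\delta$, the minimax number of target labels is $\Theta((k+\log(1/\delta))/\epsilon)$ if $k\ge1$, and zero if $k=0$. For a given nonlinear source classifier with a regular boundary, $\widetilde O(k^2/\epsilon)$ labels suffice, and some classifiers need order $k^2/\epsilon$ when $k\le d$. The source and unlabeled sample sizes are polynomial in the problem parameters. The key fact is that, although there can be exponentially many exact alignments, the linear classifiers they induce lie in one affine space of dimension $k+O(k^2/d)$. Our algorithms are sample-efficient, but we do not claim polynomial running time.

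**Index Terms**—Transfer learning, heterogeneous domain adaptation, label complexity, smoothed analysis

## 1 Introduction

In SsHeDA, a learner has labeled source data, unlabeled target data and a few target labels. The two domains use different features, and no examples are paired. The purpose of the source is to save target labels. How many does it save?

Fang, Lu, Liu and Zhang [1] approached this question through compatibility [2]. Source and unlabeled data rule out transformations that fail to align the domains, so labels only have to select among the remaining ones. Their bound is the uniform sample complexity of this remaining class. It is never larger than that of the original class, but its size is left undetermined.

One might try to show that only one transformation remains. This fails as soon as the target has private features. With $k$ of them, we construct $2^k$ exact alignments that give different labels, for essentially any continuous source. The problem is therefore to bound the ambiguity that $k$ adversarial features can create.

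We solve this problem for linear transformations and generic regular sources, with $d$ sufficiently large and $d_s\le d^2$. The $d$ shared features, which determine the label, can be aligned without target labels up to an ambiguity of dimension $O(k)$. The labels are spent on the $k$ private features. Within this setting, our contributions are as follows.

1) **Structure.** For $k\le d/25$ and every target distribution, all compatible linear classifiers lie in an affine space of dimension at most $k+\lfloor 25k^2/d\rfloor$. This is exactly optimal for $k<\sqrt d/5$ (Theorem 3 and Corollary 1).

2) **Minimax label complexity.** For linear classifiers, $k\ge1$ and small $\epsilon$, the optimal number of labels is $\Theta((k+\log(1/\delta))/\epsilon)$ with universal constants (Theorems 1 and 4). For sources near the Gaussian, removing either the source labels or the unlabeled data raises the cost to $\Omega(d_t)$ (Theorem 5).

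3) **Nonlinear classifiers.** A given source classifier that depends on $r$ linear features and has a regular boundary transfers with $\widetilde O(k\min(k,r)/\epsilon)$ labels, whatever its number of parameters or classes. This is optimal up to a logarithm in the worst case over classifiers (Theorems 6 and 7).

4) **Genericity.** Our condition holds for almost every fifth moment tensor. It holds with polynomial parameters after a small random reweighting of any nondegenerate source (Theorem 2).

Section 2 discusses earlier work and Section 3 gives the setting. Section 4 develops the theory, and Sections 5 and 6 derive the algorithms. Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Domain Adaptation Theory

Ben-David et al. [3] analyze weighted source and target risks in a common feature space. Zhou et al. [4] prove heterogeneous bounds for a particular algorithm. Fang et al. [1] give the general framework used here. Zheng et al. [5] study regression when the domains observe different subsets of common covariates. On the empirical side, Yao et al. [6] find that several SsHeDA methods perform comparably when the source is replaced by noise. This makes it natural to ask whether the information in a heterogeneous source can be essential.

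### 2.2 Identifiability of Alignments

The closest work is that of Gulrajani and Hashimoto [7]. They identify invertible linear maps between domains from conditions on third moments. The idea of breaking symmetry with an odd moment tensor comes from there, and identifiability for $d_s=d_t=d$ is essentially their result.

Sturma et al. [8] and Timilsina et al. [9] allow private features. They obtain identifiability from independence or variability assumptions that restrict those features. Recent nonlinear results treat bijective alignments, using isometry [10], or Jacobian sparsity and one paired example [11].

### 2.3 Comparison With Existing Study

• *Results.* We place no condition on the private target features, so identifiability is false in our setting. We bound the size of the solution set and obtain matching bounds on the number of labels. To our knowledge, no such characterization was known.

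• *Tools.* We use optimal PAC learning [12], the lower-bound scheme of [13], and the viewpoint of smoothed analysis [14]. John's ellipsoid theorem, maximal-volume bases and Fano's inequality are classical. The tensors called $k$-thin below are those of symmetric slice rank at most $k$. The main new step is to show that too many alignments would express many slices of the source tensor through a few thin tensors.

## 3 Problem Setting and Concepts

### 3.1 Problem Setting

The source feature vector is $X_s\in\mathbb R^{d_s}$. Its label is $Y_s=h(U^\top X_s)$, where $U\in\mathbb R^{d_s\times r}$ has orthonormal columns and $h$ takes finitely many values. In the *linear case*, $r=1$, $U=w$ and $h(u)=\mathbf 1\{u\ge0\}$.

Fix a latent dimension $d$ with $r\le d\le\min(d_s,d_t)$, and put $k=d_t-d$.

**Definition 1 (Compatible Target).** A target $(X_t,Y_t)$, with $X_t\in\mathbb R^{d_t}$, is compatible with the source if there are $A\in\mathbb R^{d_s\times d}$ of rank $d$, $B\in\mathbb R^{d_t\times d}$ and $G\in\mathbb R^{d\times r}$ such that
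$$B^\top X_t\overset{\rm law}{=}A^\top X_s,\qquad AG=U,\qquad Y_t=h(G^\top B^\top X_t).\tag{1}$$

In the language of [1], the transformations $T_s=A^\top$ and $T_t=B^\top$ align the domains, and one latent classifier is correct on both. Changing the latent basis, we may assume that $A$ is an isometry, meaning that its columns are orthonormal. Then $G$ is an isometry too.

Nothing else is assumed about $X_t$. It need not have a density or finite moments. For example, it can be a finite-dimensional kernel feature vector.

**Problem 1.** Given $n_s$ labeled source examples, $n_u$ unlabeled target examples and $n_l$ labeled target examples, all independent, output a target classifier. A learner *$(\epsilon,\delta)$-succeeds* if, for every compatible target, its error is at most $\epsilon$ with probability at least $1-\delta$.

**Assumption 1.** For some $\Gamma\ge d$:

(a) $\mathbb E|X_s|^{10}\le\Gamma$ and $\mathbb EX_sX_s^\top\succeq I/\Gamma$.

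(b) For all $t>0$, the probability that $h$ is nonconstant on the closed ball of radius $t$ about $U^\top X_s$ is at most $\Gamma t^{1/4}$.

(c) In the linear case, a unit vector $w'$ has source error at least $|w-w'|/\Gamma$.

A source is *near-Gaussian* if its density lies between $1/2$ and $2$ times the standard Gaussian density. In the linear case, such a source satisfies Assumption 1 with $\Gamma=\mathrm{poly}(d_s)$.

### 3.2 Concepts

• *Conventions.* The letters $c,C$ denote positive universal constants that may change. The constants $C_0,d_0$ are universal and fixed. Except in the lower bounds, we assume
$$d\ge d_0,\qquad d_s\le d^2.\tag{2}$$
Matrices carry the operator norm and tensors carry the Frobenius norm.

• *Tensors.* We view symmetric tensors as multilinear forms. The source moment tensor is $S=\mathbb EX_s^{\otimes5}$. For a linear map $A$ and a vector $a$, write
$$S[A]=S(A\cdot,A\cdot,A\cdot,A\cdot,A\cdot),\qquad S[a;A]=S(a,A\cdot,A\cdot,A\cdot,A\cdot).$$
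We use the same bracket for tensors of other orders. A symmetric tensor is *$k$-thin* if its restriction to some subspace of codimension $k$ is zero.

**Definition 2 (Alignment).** Let $M$ be a symmetric 5-tensor on a Euclidean space $H$. An $(R,\alpha)$-alignment is a pair $(A,B)$, where $A:\mathbb R^d\to\mathbb R^{d_s}$ is an isometry, $B:\mathbb R^d\to H$ has all $d$ singular values in $[1/R,R]$, and $\|M[B]-S[A]\|\le\alpha$.

In applications, $H$ consists of linear functions of $X_t$, and $M$ is their fifth moment tensor.

## 4 Theoretical Foundation

### 4.1 Obstacle to Identifying the Alignment

Consider the linear case. Let $X_s'$ be a conditionally independent copy of $X_s$ given its projection onto $w^\perp$. Let $\rho\le1/2$ be the probability that their labels differ. Then $\rho>0$ whenever the source has a density that is positive near some point of the decision boundary. For near-Gaussian sources, $\rho\ge1/4$.

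**Theorem 1.** *Consider any source in the linear case. Let $k\ge1$, $0<\epsilon\le\rho/8$ and $\delta\le1/4$. There is a target marginal for which the compatible classifiers shatter $k$ points. A learner that $(\epsilon,\delta)$-succeeds needs*
$$n_l\ge c\,\frac{k+\log(1/\delta)}{\epsilon},$$
*even if it knows the source distribution and the target marginal.*

### 4.2 Rigid Sources

Put $m=\lceil d/2\rceil$ and $\ell(k)=\lfloor25k^2/d\rfloor+1$.

**Definition 3 (Rigidity).** For $0<\kappa\le1$, the source is $\kappa$-rigid if the following hold for all $R\ge2$.

(R1) If $A,A':\mathbb R^m\to\mathbb R^{d_s}$ are linear, $A$ is an isometry, $\|A'\|\le R$ and $\|A-A'\|\ge1/R$, then
$$\|S[A]-S[A']\|\ge\kappa R^{-C_0}.$$

(R2) Let $0\le k\le d/25$ and $\ell=\ell(k)$. Let $A:\mathbb R^d\to\mathbb R^{d_s}$ be an isometry, and let $u_1,\dots,u_\ell\in\mathbb R^d$ be orthonormal. If $L_1,\dots,L_{k+\ell}$ are $k$-thin 4-tensors on $\mathbb R^d$, $\|L_j\|\le R$ and $|c_{ij}|\le R$, then
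$$\sum_{i=1}^{\ell}\Big\|S[Au_i;A]-\sum_{j=1}^{k+\ell}c_{ij}L_j\Big\|\ge\kappa R^{-C_0}.$$

Condition (R1) says that large marginals of the source can be told apart. Condition (R2) says that slices of $S$ cannot be assembled from few thin tensors. Neither involves the target or the labels.

**Theorem 2.** *Assume (2).*

*(i) Lebesgue-almost every symmetric tensor $S$ is $\kappa$-rigid for some $\kappa>0$.*

*(ii) Let $P_0$ satisfy Assumption 1(a). Suppose that $\mathbb E_{P_0}|f|\ge1/\Gamma$ for every polynomial $f$ of degree at most five whose largest coefficient has modulus one. For $0<\sigma\le1/2$, the random reweighting (6) gives a law $P$ with $|dP/dP_0-1|\le\sigma$. With probability at least $1-e^{-d}$, it is $(\sigma/\Gamma)^C$-rigid.*

Every law with a density and ten finite moments meets the hypothesis of (ii) for some $\Gamma$. The standard Gaussian meets it with $\Gamma=\mathrm{poly}(d)$, by hypercontractivity and the Hermite expansion. The reweighting preserves Assumption 1, with $2\Gamma$ in place of $\Gamma$.

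### 4.3 Theoretical Analysis

The next theorem is deterministic. The tensor $M$ may be chosen with full knowledge of the source.

**Theorem 3.** *Assume (2). Let $S$ be $\kappa$-rigid, $k\le d/25$ and $\dim H\le d+k$. Let $R\ge\max(d,\|S\|,\|M\|)$, $0<\eta\le1$ and $\alpha\le(\kappa\eta/R)^C$. Fix an $(R,\alpha)$-alignment $(A_0,B_0)$. There is a subspace $E\subset H$ with*
$$\dim E\le k+\lfloor25k^2/d\rfloor\le2k$$
*such that, for every $(R,\alpha)$-alignment $(A,B)$ and all unit vectors $y,y_0\in\mathbb R^d$,*
$$|Ay-A_0y_0|\le\alpha\quad\Longrightarrow\quad\operatorname{dist}(By-B_0y_0,E)\le\eta.$$

Two alignments may translate the same source feature into different target features. The theorem puts all these differences, for all features and all alignments, near one small subspace.

**Corollary 1.** *In the linear case, assume (2), rigidity, Assumption 1(a) and $k\le d/25$. For any target marginal, the random variables $G^\top B^\top X_t$ allowed by the first two conditions of (1) lie in an affine space of dimension at most $k+\lfloor25k^2/d\rfloor$.*

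For $k<\sqrt d/5$, this bound equals $k$. Theorem 1 shows that it is attained whenever $\rho>0$.

**Remark 1.** Higher moments are needed. If both domains are centered and whitened, every pair of isometries matches their means and covariances. Matching these two marginal moments therefore excludes no target direction.

## 5 Algorithm for Linear Classifiers

Algorithm 1 uses no target labels. We state it for general $r$ and $k\le d/25$. It takes $d,\kappa,\Gamma$ as known. Given an accuracy $\eta$, set $R=(2\Gamma)^5$ and choose $\alpha=(\kappa\eta/R)^{C}$ so small that Theorem 3 applies with tolerance $2\alpha$.

**Algorithm 1. Reducing the Target Transformation Space**

1: **Input** source data, unlabeled target data, and $\widehat U$ with $\|\widehat U-U\|\le\alpha$.

2: Let $H\subset\mathbb R^{d_t}$ be the span of the unlabeled points. For $v\in H$, let $\|v\|_p$ be the empirical $L^p$ norm of $\langle v,X_t\rangle$. Using John's theorem, give $H$ a Euclidean norm with
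$$|v|\le\|v\|_5\le\sqrt{d_t}\,|v|.\tag{3}$$

3: Compute the empirical second and fifth moment tensors: $\widehat\Sigma_s,\widehat S$ for the source, and $\widehat\Sigma_t,\widehat M$ for the target.

4: Call $(A,B,G)$ *admissible* if $A,G$ are isometries, $B:\mathbb R^d\to H$ has singular values in $[1/R,R]$, and
$$\|\widehat M[B]-\widehat S[A]\|\le\alpha,\quad\|\widehat\Sigma_t[B]-\widehat\Sigma_s[A]\|\le\alpha,\quad\|AG-\widehat U\|\le\alpha.$$

5: Choose an admissible triple $(A_0,B_0,G_0)$ and put $V_0=B_0G_0$.

6: **Output** $V_0$ and a subspace $E$ of least dimension such that $\operatorname{dist}((BG-V_0)u,E)\le\eta$ for all admissible triples and all unit $u$.

In the linear case, take $\widehat U$ to be any unit vector consistent with the source sample. The target labels are then used to learn the class
$$\mathcal G=\{x\mapsto\mathbf 1\{\langle V_0+e,x\rangle\ge0\}:e\in E\}.\tag{4}$$

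**Theorem 4 (Main Result).** *In the linear case, assume (2), Assumption 1 and $\kappa$-rigidity. For every $k\ge1$ and $0<\epsilon,\delta\le1/4$, some learner $(\epsilon,\delta)$-succeeds with*
$$n_l\le C\,\frac{k+\log(1/\delta)}{\epsilon},\qquad n_s,n_u\le\Big(\frac{\Gamma}{\kappa\epsilon\delta}\Big)^C.$$
*For $k=0$, the same holds with $n_l=0$. Hence, for $k\ge1$ and $\epsilon\le\rho/8$, the minimax number of target labels is*
$$\Theta\Big(\frac{d_t-d+\log(1/\delta)}{\epsilon}\Big).$$

**Remark 2.** The proof also covers arbitrary noisy target labels. Algorithm 1 does not see them, so empirical risk minimization over $\mathcal G$ comes within $\epsilon$ of the risk of any fixed compatible classifier using $O((k+\log(1/\delta))/\epsilon^2)$ labels. For $k>d/25$, use all halfspaces instead.

The saving needs the unlabeled data, the source labels and some asymmetry of the source.

**Theorem 5.** *In the linear case, let the source be near-Gaussian, $\epsilon\le1/32$ and $\delta\le1/4$.*

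*(i) Every learner that $(\epsilon,\delta)$-succeeds needs $n_l+n_u\ge cd_t$, even if it knows the source distribution.*

*(ii) A learner that sees no source labels and succeeds for every $w$ needs $n_l\ge cd_t$, even if it knows both feature marginals.*

*(iii) If the source is exactly standard Gaussian, then $n_l\ge cd_t$ is needed even when the source distribution and the target marginal are known.*

For example, reweight a Gaussian source by one percent as in Theorem 2, and keep $k,\epsilon,\delta$ fixed. With polynomially many source and unlabeled examples, a constant number of target labels suffices. Without either kind of data, $\Omega(d_t)$ labels are needed.

## 6 Algorithm for Nonlinear Classifiers

Now suppose that the source rule $(h,U)$ is given to the learner. It may be multiclass and may use all $d$ shared features.

Theorem 3 confines the range of $BG-V_0$ to about $k$ dimensions, leaving $O(kr)$ parameters. Matching second moments also forces this map nearly to vanish on a known subspace of codimension $O(k)$. The learner minimizes the empirical target error over a net of the remaining parameters.

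**Theorem 6.** *Assume (2), Assumption 1(a,b) and $\kappa$-rigidity, and let $(h,U)$ be known. For $0<\epsilon,\delta\le1/4$, some learner $(\epsilon,\delta)$-succeeds with*
$$n_l\le C\,\frac{k\min(k,r)\log(\Gamma/\epsilon)+\log(1/\delta)}{\epsilon},\qquad n_s,n_u\le\Big(\frac{\Gamma d_t}{\kappa\epsilon\delta}\Big)^C.$$

**Theorem 7.** *Let the source features be near-Gaussian, $k\ge1$ and $2\le r\le d$. There is a binary rule $(h,U)$ satisfying Assumption 1(a,b) with $\Gamma=\mathrm{poly}(d_s)$ for which, when $\epsilon\le1/26$, every learner that $(\epsilon,1/4)$-succeeds needs*
$$n_l\ge c\,k\min(k,r)/\epsilon.$$
*This holds even if the source distribution and the target marginal are known.*

## 7 Conclusion and Future Works

For linear transformations and a generic regular source satisfying (2), the label complexity of SsHeDA is governed by the number of private target features. For linear classifiers, the worst-case gain over the distribution-free target-only bound is of order $d_t/k$ at constant confidence. It is large when most target features are shared, and bounded when a constant fraction are private.

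Steps 5 and 6 of Algorithm 1 are nonconvex searches, and we have no polynomial-time implementation. We have not optimized $d_0$ or the exponents in $n_s$ and $n_u$. Transformations computed by deep networks are outside our results.

## Appendix A: Proof of Theorem 1

Fix an isometry $A$ with $w$ in its range, and put $y=A^\top w$. Write $X_s'=X_s+\Delta w$. Let $J\in\{0,\dots,k\}$ be independent of $(X_s,X_s')$, with $\Pr(J=j)=8\epsilon/(\rho k)$ for $j\ge1$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$ and $e_0=0$. Define
$$X_t=(A^\top X_s,\ \Delta e_J).$$

For $b\in\{0,1\}^k$, let $B_b^\top(z,z')=z+\langle b,z'\rangle y$, and put $b_0=0$. Then $B_b^\top X_t$ equals $A^\top X_s$ if $b_J=0$, and $A^\top X_s'$ if $b_J=1$. Since $J$ is independent of the pair, each $b$ defines a compatible target. All of these have the same marginal.

For $j\ge1$, consider the event that $J=j$ and the labels of $X_s,X_s'$ differ. It is determined by $X_t$, so it defines a region of mass $8\epsilon/k$. These $k$ regions are disjoint. Flipping $b_j$ flips the target label on region $j$ and nowhere else. This proves the shattering claim.

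Choose $b$ uniformly. If $n_l\le k/(32\epsilon)$, the labeled sample meets at most $k/4$ regions in expectation. On each remaining region, the expected error is half its mass. The error on the union of the regions therefore has mean at least $3\epsilon$, and it is at most $8\epsilon$. So it exceeds $\epsilon$ with probability at least $2/7>1/4$.

With probability $(1-8\epsilon)^{n_l}\ge e^{-16\epsilon n_l}$, the labeled sample meets no region. In that event $b$ and its complement cannot be distinguished, and the errors against them sum to at least $8\epsilon$. Hence $\delta\ge e^{-16\epsilon n_l}/2$. Combining the two bounds proves the theorem. ∎

## Appendix B: Proof of Theorem 2

We first treat a random tensor $S$ with $\|S\|\le\Lambda$, where $\Lambda\ge d$. Suppose that its coordinates in some orthonormal basis are independent, with densities at most $\Lambda$. The space of tensors has dimension at most $d_s^5\le d^{10}$.

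Fix $R\ge2$. Each rigidity condition follows from a lower bound on $\|\mathcal L_\theta S-b_\theta\|$, where $\mathcal L_\theta$ is linear and $\theta$ ranges over a subset of $[-R,R]^N$. We claim that one can take $d\le N\le d^5$ such that
$$\text{every }\mathcal L_\theta\text{ has at least }2N\text{ singular values}\ge cR^{-6}.\tag{5}$$

*Step 1 (Proof of (5) for (R1)).* Here $\theta=(A,A')$, so we may take $N=2d^3$, padding with zeros. The map is $\mathcal LS=S[A]-S[A']$.

Choose a unit vector $u_1\in\mathbb R^m$ and put
$$a_1=Au_1,\qquad\lambda=\langle a_1,A'u_1\rangle,\qquad\zeta=\|A'-\lambda A\|.$$

Suppose first that $\zeta\le R^{-5}/40$. Then $|1-\lambda|\ge1/(2R)$. Since $1+\lambda+\dots+\lambda^4\ge1/2$, we get $|1-\lambda^5|\ge1/(4R)$. Also
$$\|S[A']-\lambda^5S[A]\|\le5R^4\zeta\|S\|\le\|S\|/(8R).$$
Thus $\|\mathcal LS\|\ge\|S\|/(8R)$ for tensors supported on the range of $A$. They form a space of dimension at least $m^5/120\ge2N$.

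Now suppose that $\zeta>R^{-5}/40$. Choose unit vectors $u_2,a_2$ with $\langle a_2,(A'-\lambda A)u_2\rangle=\zeta$, and put $\beta=\langle a_2,Au_2\rangle$. Let
$$W=\{z:\langle a_j,Az\rangle=\langle a_j,A'z\rangle=0\text{ for }j=1,2\},\qquad\dim W\ge m-4.$$
For a symmetric 4-tensor $x$ on $W$, let $g$ be its pushforward by $A$. Then $\|g\|=\|x\|$ and $g[A]|_W=x$. Put $x'=g[A']|_W$.

Let $I_jx$ be the symmetrization of $a_j\otimes g$, and let $o_j=5(\mathcal LI_jx)(u_j,\cdot)|_W$. By the definition of $W$,
$$o_1=x-\lambda x',\qquad o_2=\beta x-(\lambda\beta+\zeta)x'.$$
Hence $x=o_1+\lambda(\beta o_1-o_2)/\zeta$. So the identity on symmetric 4-tensors on $W$ has the form
$$P_1\mathcal LI_1+P_2\mathcal LI_2,\qquad\|I_j\|\le1,\quad\|P_j\|\le CR^6.$$

Let $n\ge(m-4)^4/24$ be the dimension of that space. If $\mathcal L$ had fewer than $n/2$ singular values of size at least $cR^{-6}$, the identity would be within $1/2$ of an operator of rank less than $n$. This is impossible. Since $n/2\ge2N$ for $d\ge d_0$, claim (5) follows.

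*Step 2 (Proof of (5) for (R2)).* Fix $k$ and $\ell=\ell(k)$. After a rotation of $\mathbb R^d$, the $u_i$ are the first $\ell$ basis vectors. The linear map is $\mathcal LS=(S[Au_i;A])_{i\le\ell}$.

Consider symmetric 5-tensors on $\mathbb R^d$ whose nonzero entries have exactly one index at most $\ell$, and push them forward by $A$. On these tensors, $\|\mathcal LS\|^2=\|S\|^2/5$. Since $\ell\le d/25+1$, for large $d$ they form a space of dimension
$$\ell\binom{d-\ell+3}{4}\ge\frac{\ell d^4}{30}.$$

The parameter $\theta$ lists $A$, the $c_{ij}$ and the $L_j$. Each $L_j$ is specified by an orthogonal matrix and a tensor vanishing on the last $d-k$ coordinates. That tensor has at most $k\binom{d+2}3$ free entries. Both $k^2$ and $k\ell$ are at most $\ell d/25$. Therefore the number of parameters is at most
$$3d^3+(k+\ell)k\binom{d+2}{3}\le3d^3+\frac{\ell d(d+2)^3}{75}\le\frac{\ell d^4}{60}$$
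for $d\ge d_0$. This proves (5).

*Step 3 (Union bound).* A matrix with $2N$ orthonormal rows and at most $d^{10}$ columns has a maximal minor of modulus at least $d^{-10N}$, by the Cauchy–Binet formula. Condition on the coordinates of $S$ outside this minor. It follows that every $2N$-dimensional orthogonal projection of $S$ has density at most $(d^5\Lambda)^{2N}$. By (5), for fixed $\theta$ and $0<\tau\le1$,
$$\Pr(\|\mathcal L_\theta S-b_\theta\|\le2\tau)\le((\Lambda R)^C\tau)^{2N}.$$

The map $\theta\mapsto\mathcal L_\theta S-b_\theta$ is polynomial of bounded degree and is $(\Lambda R)^C$-Lipschitz on $[-R,R]^N$. A net of at most $((\Lambda R)^C/\tau)^N$ allowed parameters therefore approximates all its values within $\tau$. Hence
$$\Pr\big(\exists\theta:\|\mathcal L_\theta S-b_\theta\|\le\tau\big)\le((\Lambda R)^{C}\tau)^N.$$

Take $\tau=\kappa R^{-C_0/2}$ with $C_0$ large. Sum over both conditions, all $k$, and $R=2,4,8,\dots$. Any $R\ge2$ is covered by a power of two in $[R,R^2]$. Thus, for $\kappa\le\Lambda^{-C}$, rigidity fails with probability at most $(d+2)(\kappa\Lambda^C)^d$.

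For (i), take $S$ uniform on an arbitrary cube and let $\kappa\to0$.

*Step 4 (Reweighting).* Let $\nu$ be a multi-index of degree five. On polynomials of degree at most five, the coefficient of $x^\nu$ is a linear functional with norm at most $\Gamma$ for the $L^1(P_0)$ norm. By Hahn–Banach, there is a function $\psi_\nu$ with
$$|\psi_\nu|\le\Gamma,\qquad\mathbb E_{P_0}[\psi_\nu(X)X^\mu]=\mathbf 1\{\mu=\nu\}\quad(|\mu|\le5).$$
With independent $\xi_\nu$ uniform on $[-1,1]$, define
$$\frac{dP}{dP_0}=1+\frac{\sigma}{\Gamma d^{10}}\sum_{|\nu|=5}\xi_\nu\psi_\nu.\tag{6}$$
This is a probability density ratio within $\sigma$ of one. It shifts the fifth moments by the independent amounts $\sigma\xi_\nu/(\Gamma d^{10})$. Step 3 applies with $\Lambda=(\Gamma/\sigma)^C$ and gives (ii). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

Put $\ell=\ell(k)$ and $R_1=4R^6/\eta$. Choose $\alpha_1\le R^{-2}$, and require $\alpha\le\alpha_1$, so that
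$$201d^2R^9\alpha_1/\eta<\kappa R_1^{-C_0},\qquad2R^{10}\alpha<\kappa\alpha_1^{C_0}.\tag{7}$$
This is possible for all $\alpha\le(\kappa\eta/R)^C$.

Let $\mathcal D$ be the set of all differences $e=By-B_0y_0$, where $(A,B)$ is an $(R,\alpha)$-alignment and $y,y_0$ are unit vectors with $|Ay-A_0y_0|\le\alpha$. Each has $|e|\le2R$.

*Step 1 (Each difference gives a nearly thin tensor).* The ranges of $B$ and $B_0$ meet in dimension at least $d-k$. So there are a subspace $W\subset\mathbb R^d$ of dimension $d-k$ and a linear map $\Psi:W\to\mathbb R^d$ with
$$B\Psi=B_0|_W,\qquad\|\Psi\|\le R^2.$$
Both alignments approximate $M$ on this intersection, so
$$\|S[A\Psi]-S[A_0|_W]\|\le2R^{10}\alpha.$$
Restrict to an $m$-dimensional subspace of $W$ containing a top singular vector of $A\Psi-A_0|_W$. Apply (R1) with parameter $1/\alpha_1$. By (7),
$$\|A\Psi-A_0|_W\|\le\alpha_1.$$

On $W$ we have
$$M[e;B_0]=M[By;B\Psi]-M[B_0y_0;B_0].$$
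The right side is within $(R^8+1)\alpha$ of $S[Ay;A\Psi]-S[A_0y_0;A_0|_W]$. Changing one argument at a time bounds the norm of this last difference by $48R\alpha_1$. Hence the restriction of $M[e;B_0]$ to $W$ has norm at most $50R^8\alpha_1$.

Let $L_e$ be the orthogonal projection of $M[e;B_0]$ onto the symmetric tensors that vanish on $W$. Then $L_e$ is $k$-thin, and
$$\|L_e\|\le2R^6,\qquad\|M[e;B_0]-L_e\|\le50R^8\alpha_1.\tag{8}$$

*Step 2 (A well-conditioned spanning list).* Score a list $e_1,\dots,e_q\in\mathcal D$ by the volume of its parallelepiped divided by $(\eta/2)^q$. The empty list has score one. Choose a list whose score is at least half the supremum over all lists, and let $E$ be its span.

Adding a vector multiplies the score by at most two. So every element of $\mathcal D$ is within $\eta$ of $E$. Removing a vector also multiplies the score by at most two. So each $e_j$ is at distance at least $\eta/4$ from the span of the others. In particular,
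$$x=\sum_jc_je_j\quad\Longrightarrow\quad|c_j|\le4|x|/\eta.\tag{9}$$

*Step 3 (The list is short).* Suppose that $q\ge k+\ell$. The range of $B_0$ has codimension at most $k$, so it meets the span of $e_1,\dots,e_{k+\ell}$ in dimension at least $\ell$. Thus there are orthonormal $u_1,\dots,u_\ell\in\mathbb R^d$ with
$$B_0u_i=\sum_{j=1}^{k+\ell}c_{ij}e_j.$$
By (9), $|c_{ij}|\le4R/\eta$. By linearity, $M[B_0u_i;B_0]=\sum_jc_{ij}M[e_j;B_0]$. The left side is within $\alpha$ of $S[A_0u_i;A_0]$. Using (8),
$$\sum_{i=1}^\ell\Big\|S[A_0u_i;A_0]-\sum_{j=1}^{k+\ell}c_{ij}L_{e_j}\Big\|\le201d^2R^9\alpha_1/\eta.$$
By (7), this contradicts (R2) with parameter $R_1$. So $q\le k+\ell-1$, which proves Theorem 3. ∎

*Proof of Corollary 1.* Let $H$ be the space of linear functions of $X_t$ with finite fifth moment, modulo almost sure equality. Norm it as in (3), using the population $L^5$ norm, and let $M$ be its fifth moment tensor. By Assumption 1(a), all solutions of (1) are $(R,0)$-alignments for one finite $R$.

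If $k+\ell$ differences $BG-B_0G_0$ were linearly independent, then for small $\eta$ they could not all be within $\eta$ of a subspace of lower dimension. This would contradict Theorem 3. ∎

## Appendix D: Proofs of Theorems 4 and 6

Let $(A_*,B_*,G_*)$ satisfy (1), and put $V_*=B_*G_*$. When working in $H$, we project their target vectors orthogonally onto the span of the unlabeled sample. This changes no value on that sample.

*Step 1 (The true triple is admissible).* Suppose that $k\le d/25$. The transformed target points $B_*^\top X_t$ are independent copies of $A_*^\top X_s$. By Chebyshev's inequality and Assumption 1(a), with $n_s,n_u\ge(\Gamma/(\alpha\delta))^C$, the following hold with probability at least $1-\delta/8$:

- The empirical second and fifth moments of $X_s$ and of $B_*^\top X_t$ are within $\alpha/2$ of their expectations.
- The empirical mean of $|B_*^\top X_t|^5$ is at most $2\Gamma$.

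This concerns only one fixed target transformation, so no moments of the private features are needed.

By (3), the singular values of $B_*$ lie between $(2\Gamma d_t)^{-1/2}$ and $(2\Gamma)^{1/5}$. Hence the true triple is admissible. Hölder's inequality and (3) give $\|\widehat M\|\le d_t^5\le R$, and also $\|S\|\le\Gamma\le R$.

Every admissible triple gives an $(R,2\alpha)$-alignment of $\widehat M$ with $S$, and satisfies $\|AG-A_0G_0\|\le2\alpha$. Theorem 3 now shows that Algorithm 1 returns $\dim E\le2k$. Moreover,
$$\inf_{e\in E}\|(V_*-V_0)u-e\|_2\le\sqrt{d_t}\,\eta\qquad(|u|=1).\tag{10}$$

*Step 2 (Empirical closeness gives small error).* Fix $\gamma\in(0,1)$ and put $t=(\gamma/(3\Gamma))^4$. The sets $\{x:|\langle v,x\rangle|>t/\sqrt r\}$ form a class of VC dimension $O(d_t)$. With $n_u\ge(\Gamma d_t/(\gamma\delta))^C$, their empirical and true probabilities differ by at most $\gamma/(3r)$, uniformly, with probability at least $1-\delta/8$.

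Suppose that every column of $V-V_*$ has empirical $L^2$ norm at most $\zeta$. Markov's inequality and a union bound over columns give
$$\Pr(|(V-V_*)^\top X_t|>t)\le r^2\zeta^2/t^2+\gamma/3.$$
Since $V_*^\top X_t$ has the law of $U^\top X_s$, Assumption 1(b) yields
$$\zeta\le(\gamma/\Gamma)^C\quad\Longrightarrow\quad\Pr(h(V^\top X_t)\ne Y_t)\le\gamma.\tag{11}$$

*Step 3 (Proof of Theorem 4).* We use Hanneke's theorem [12]: a binary class of VC dimension $q$ has a learner that, for every marginal and every labeling from the class, reaches error $\epsilon$ with probability $1-\delta$ from $C(q+\log(1/\delta))/\epsilon$ examples.

If $k>d/25$, apply it to all homogeneous halfspaces. Their VC dimension is $d_t\le26k$.

Otherwise, the VC bound and Assumption 1(c) show that a unit vector consistent with $(\Gamma/(\alpha\delta))^C$ source examples is within $\alpha$ of $w$, with probability at least $1-\delta/8$. Take
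$$n_l=\lceil C(k+\log(1/\delta))/\epsilon\rceil,\qquad\gamma=\min\{\epsilon/2,\delta/(4n_l)\},\qquad\eta=(\gamma/\Gamma)^C.$$
By (10) and (11), the class $\mathcal G$ in (4) contains a classifier $g$ of target error at most $\gamma$. Both $\mathcal G$ and $g$ are independent of the labeled target sample. The VC dimension of $\mathcal G$ is at most $\dim E\le2k$, because it consists of signs of functions in an affine space of that dimension.

With probability at least $1-\delta/4$, all target labels in the sample agree with $g$. On a sample labeled by $g$, Hanneke's learner comes within $\epsilon/2$ of $g$ with probability at least $1-\delta/4$. A union bound gives error at most $\epsilon$ with probability at least $1-\delta$.

If $k=0$, then $\mathcal G$ has a single member, which we output. All the source and unlabeled sample sizes used are polynomial in $\Gamma/(\kappa\epsilon\delta)$. ∎

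*Step 4 (Proof of Theorem 6).* Suppose that $k\le d/25$. From now on, use the empirical $L^2$ inner product on $H$. Let $\Pi$ be the orthogonal projection onto $E$, and put
$$D=V_*-V_0,\qquad F=(\ker\Pi V_0)^\perp\subset\mathbb R^r.$$
The learner knows $F$, and $\dim F\le\min(2k,r)$.

For unit $u$, admissibility of the two triples gives
$$\|V_*u\|_2^2,\ \|V_0u\|_2^2\le3\Gamma,\qquad\big|\|V_*u\|_2^2-\|V_0u\|_2^2\big|\le10\Gamma\alpha.$$
If also $u\perp F$, then $V_0u\perp E$. By (10),
$$\|Du\|_2^2=\|V_*u\|_2^2-\|V_0u\|_2^2-2\langle V_0u,(I-\Pi)Du\rangle\le C\Gamma\eta.$$
Let $P_F$ be the projection onto $F$. Together with (10), this gives $\|D-\Pi DP_F\|\le C\sqrt{\Gamma\eta}$.

The map $\Pi DP_F$ lies in a ball of radius $C\sqrt\Gamma$ in the known space of linear maps $F\to E$. That space has dimension at most $4k\min(k,r)$. Take an $\eta$-net of the ball, with $\eta=(\epsilon/\Gamma)^C$, and add $V_0$ to each member. By (11), this gives a list of at most
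$$\exp\big(Ck\min(k,r)\log(\Gamma/\epsilon)\big)$$
classifiers $h(V^\top\cdot)$, one of which has error at most $\epsilon/2$.

If $k>d/25$, take instead an $\eta$-net of all linear maps $\mathbb R^r\to H$ of norm at most $\sqrt{3\Gamma}$. This ball contains $V_*$, by the same second moment estimate as in Step 1. Its dimension is at most $d_tr\le Ck\min(k,r)$, so we obtain a list with the same properties.

By multiplicative Chernoff bounds and a union bound, empirical risk minimization over the list reaches error $\epsilon$ with the stated number of labels. ∎

## Appendix E: Proofs of Theorems 5 and 7

We use Fano's inequality in the following form. Identifying a uniformly random one of $N\ge2$ hypotheses with probability at least $3/4$ requires mutual information at least $c\log N$.

**Lemma 1.** *For $1\le q\le n$, there are at least $e^{nq/24}$ isometries $\Omega:\mathbb R^q\to\mathbb R^n$ with $\|\Omega-\Omega'\|_F^2\ge q$ for all distinct pairs.*

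*Proof.* Write a standard Gaussian $n\times q$ matrix in polar form $\Omega P$. Then $\Omega$ is a uniform isometry independent of $P$, and $\mathbb EP=sI$ for some $s$. We have $\mathbb E\operatorname{tr}P^2=nq$ and $\mathbb E\operatorname{tr}P^4=nq(n+q+1)\le3n^2q$. Hölder's inequality gives $s^2\ge n/3$.

For a fixed isometry $\Omega_0$, Jensen's inequality gives $\mathbb Ee^{ts\langle\Omega,\Omega_0\rangle}\le e^{t^2q/2}$. Hence
$$\Pr(\|\Omega-\Omega_0\|_F^2<q)=\Pr(\langle\Omega,\Omega_0\rangle>q/2)\le e^{-nq/24}.$$
A maximal separated set therefore has the required size. ∎

*Proof of Theorem 5.* Lemma 1 with $q=1$ gives a set $\mathcal V_n\subset\mathbb R^n$ of at least $e^{n/24}$ unit vectors with pairwise angles at least $\pi/3$. Their halfspaces disagree on Gaussian measure at least $1/3$. If the target density is at least half the Gaussian density, a classifier of error at most $1/32$ therefore identifies the vector.

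Fix an isometry $A$ with $w$ in its range, and let $\xi\sim N(0,I_k)$ be independent of $X_s$. For $v\in\mathcal V_{d_t}$, choose an orthogonal matrix $O_v$ sending $(A^\top w,0)$ to $v$. The target
$$X_t=O_v(A^\top X_s,\xi),\qquad Y_t=\mathbf 1\{\langle v,X_t\rangle\ge0\}$$
is compatible, and its marginal is near-Gaussian.

Each labeled example has relative entropy at most $\log4$ from a Gaussian vector with an independent fair label. Each unlabeled example has relative entropy at most $\log2$ from a Gaussian vector. So the information about $v$ is at most $(n_l+n_u)\log4$, which proves (i).

For a Gaussian source, the target marginal does not depend on $v$. The information is then at most $n_l\log2$, which proves (iii).

For (ii), keep $X_t=(A^\top X_s,\xi)$ fixed and let $w=Av$ with $v\in\mathcal V_d$. Neither feature marginal depends on $v$, so $n_l\ge cd$. Theorem 1 also gives $n_l\ge ck$. Together these prove (ii). ∎

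*Proof of Theorem 7.* Put $q=\min(k,\lfloor r/2\rfloor)$. Let $U$ and $A$ select the first $r$ and the first $d$ coordinates. Define
$$h(u)=\mathbf 1\{f(u)\ge0\},\qquad f(u)=\sum_{i=1}^qu_iu_{q+i}.$$

We first check Assumption 1(b). Let $t\le1$. If $|u|\le t^{-1/2}$ and $h$ is nonconstant on the $t$-ball about $u$, then $|f(u)|\le2\sqrt t$. For Gaussian $u$, conditioning on its first $q$ coordinates gives $\Pr(|f(u)|\le\theta)\le2\sqrt\theta$. Also $\Pr(|u|>t^{-1/2})\le rt$. The source density is at most twice the Gaussian density, so the assumption holds with polynomial $\Gamma$.

Let $\lambda=13\epsilon\le1/2$. Write the law of $A^\top X_s$ as $\lambda N(0,I_d)+(1-\lambda)\mu$ for a probability measure $\mu$. Define $X_t=(z,\xi)\in\mathbb R^d\times\mathbb R^k$ as follows.

- With probability $1-\lambda$, take $z\sim\mu$ and $\xi=0$.
- With probability $\lambda$, take independent standard Gaussian $z$ and $\xi$, and set $z_{q+1},\dots,z_{2q}$ to zero.

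For an isometry $\Omega:\mathbb R^q\to\mathbb R^k$, let $B_\Omega^\top(z,\xi)$ be $z$ with $\Omega^\top\xi$ added to coordinates $q+1,\dots,2q$. Then $B_\Omega^\top X_t$ has the law of $A^\top X_s$. So every $\Omega$ defines a compatible target with the same marginal.

When $\xi=0$, the label does not depend on $\Omega$. Otherwise it is $\mathbf 1\{\langle\Omega z_{1:q},\xi\rangle\ge0\}$. Let $u$ be uniform on the unit sphere of $\mathbb R^q$. The labelings given by two members of the packing in Lemma 1 disagree with probability
$$\frac\lambda\pi\,\mathbb E\angle(\Omega u,\Omega'u)\ge\frac{\lambda}{2\pi}\mathbb E|(\Omega-\Omega')u|^2\ge\frac\lambda{2\pi}>2\epsilon.$$

A successful learner therefore identifies one of at least $e^{kq/24}$ hypotheses. Each labeled example carries at most $\lambda\log2$ information, and the other data carry none. Fano's inequality gives $n_l\ge ckq/\epsilon$. Since $q\ge\min(k,r)/3$, the theorem follows. ∎
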